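\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\normsq}[1]{\norm{#1}^2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\smin}{\sigma_{\min}(W)}
\newcommand{\smax}{\sigma_{\max}(W)}

\begin{document}

\title{Convergence of Online Heavy Ball Kaczmarz via the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The online heavy ball Kaczmarz method reconstructs a signal $x^\ast \in \mathbb{R}^n$ from a stream of random linear measurements by combining projections with momentum. Jarman, Yaniv and Needell showed that it converges linearly in expectation when the momentum is small. In this work, we prove their theorem in a few lines, using the contraction of a plain Kaczmarz step, the triangle inequality for the root mean square error, and an induction. The proof is self-contained, needs a weaker hypothesis than the original, and gives a better rate. A separate short argument extends linear convergence to every momentum parameter below $1/2$.
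\end{abstract}

\section{Introduction}

\subsection{The Kaczmarz Method}

Many tasks in imaging and signal processing call for reconstructing a vector $x^\ast \in \mathbb{R}^n$ from measurements $y_t = \langle \varphi_t, x^\ast \rangle$. The Kaczmarz method \cite{kaczmarz} handles the measurements one at a time, replacing its estimate by the nearest point that agrees with the latest one. It therefore applies online, when each measurement is discarded after use.

Strohmer and Vershynin \cite{sv} established linear convergence in expectation when the measurements are randomly chosen rows of a linear system, and Chen and Powell \cite{cp} studied independent draws from a general distribution $\mathcal{D}$. The mechanism is the Pythagorean theorem: one projection multiplies the mean squared error by at most $1 - \smin$, where
\[
W := \E_{\varphi \sim \mathcal{D}}\left[\frac{\varphi \varphi^\top}{\normsq{\varphi}}\right].
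\]
Here and below, $\smin$ and $\smax$ are the extreme singular values of $W$.

\subsection{Heavy Ball Momentum}

Polyak's heavy ball method \cite{polyak} adds to each update a multiple $\beta$ of the preceding displacement. Loizou and Richt\'arik \cite{lr} proved linear convergence of randomized Kaczmarz with this modification, and Jarman, Yaniv and Needell \cite{jyn} carried their analysis over to the online model. The proof in \cite{jyn} expands the squared error into three terms and treats each in turn, with most of the effort spent on the cross term. It then collects the results in a two-step recurrence, which is solved by a lemma from \cite{lr}.

The shortest related Kaczmarz argument we know is that of Ji, Sun and Yin (\cite{jsy}, Theorem 3.2), for a residual-based tensor method. They bound the cross term by Young's inequality and then apply a root criterion to the recurrence. Transferred to the online model, this requires condition \eqref{eq:jyn} below with $\smax$ replaced by $1$, so it covers only part of the range in \cite{jyn}. Lee, Zummo and Wu \cite{lzw} treat general stochastic gradients with heavy ball momentum. For the present iteration their explicit mean-square condition reads $(1+\beta)\smax < 2(1-\beta)^2\smin$, which requires $W$ to be well conditioned.

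In this work, we obtain the full theorem of \cite{jyn} by estimating the \emph{root} mean square error. This quantity is a norm, so no cross term arises. The device itself is standard. Closest to our use is Wu's application of Minkowski's inequality to the two lags of stochastic Nesterov acceleration \cite{wu}, which follows Chen and Wu \cite{cw}. Perturbation bounds on the square root of the rate also appear in the study of inexact projections \cite{inexact}. Our contribution is to show that, for heavy ball Kaczmarz, this device and a one-line induction replace both the expansion and the recurrence lemma, while improving the hypothesis and the rate.

\section{Method \& Measurement Model}

We study the method OHBK($\beta$) of \cite{jyn}, where $\beta \in (0,1)$. It starts from a fixed $x_0 \in \mathbb{R}^n$, sets $x_1 = x_0$, and for $t \geq 1$ computes
\begin{equation}\label{eq:method}
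x_{t+1} = x_t - \frac{\langle \varphi_t, x_t \rangle - y_t}{\normsq{\varphi_t}}\varphi_t + \beta(x_t - x_{t-1}).
\end{equation}
The measurement model is also that of \cite{jyn}. The vectors $\varphi_1, \varphi_2, \dots$ are independent, have distribution $\mathcal{D}$ and are almost surely nonzero, and $y_t = \langle \varphi_t, x^\ast \rangle$.

We abbreviate $\mu := \smin$. As an average of orthogonal projections, $W$ is symmetric with eigenvalues in $[0,1]$, and so $\mu I \preceq W \preceq I$.

\section{Theoretical Results}

Our main result says that momentum adds at most $4\beta$ to the usual Kaczmarz factor $1-\mu$.

\begin{theorem}[Linear Convergence of OHBK]\label{thm:main}
If $4\beta < \mu$, then for all $t \geq 0$,
\[
\E[\normsq{x_t - x^\ast}] \leq (1 - \mu + 4\beta)^{t-1}\normsq{x_0 - x^\ast}.
\]
\end{theorem}

The exponent is $t-1$ because the first update produces $x_2$. The theorem of Jarman, Yaniv and Needell follows at once.

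\begin{corollary}[\cite{jyn}, Theorem 1]\label{cor:jyn}
If
\begin{equation}\label{eq:jyn}
4\beta + 4\beta^2 - (1+\beta)\smin + \beta\smax < 0,
\end{equation}
then there are $q \in (0,1)$ and $\delta > 0$ such that for all $t \geq 0$,
\[
\E[\normsq{x_t - x^\ast}] \leq q^t(1+\delta)\normsq{x_0 - x^\ast}.
\]
\end{corollary}

Indeed, since $\smax \geq \mu$, the left side of \eqref{eq:jyn} exceeds $4\beta - \mu$. Thus Theorem~\ref{thm:main} applies, and we may take $q = 1 - \mu + 4\beta$ and $1+\delta = 1/q$.

Theorem~\ref{thm:main} also improves on the explicit constants in the proof in \cite{jyn}. The recurrence there has positive coefficients $a_1, a_2$, with $a_1 + a_2 - 1$ equal to the left side of \eqref{eq:jyn}. The lemma applied to it bounds $\E[\normsq{x_t - x^\ast}]$ by $\tilde q^{\,t-1}(1+\tilde\delta)\normsq{x_0 - x^\ast}$, where $\tilde\delta > 0$ and $\tilde q \in (0,1)$ solves $\tilde q^2 = a_1\tilde q + a_2$. This bound is larger than ours, because
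\[
\tilde q = a_1 + a_2/\tilde q > a_1 + a_2 > 1 - \mu + 4\beta.
\]

For standard Gaussian measurements we have $W = \frac1n I$, and the hypothesis of Theorem~\ref{thm:main} becomes $\beta < \frac{1}{4n}$. No distribution gives a wider range, since $W$ has trace one. The following supplement removes the dependence on $n$. It is not used in proving the results above.

\begin{theorem}[Larger Momentum]\label{thm:half}
If $\mu > 0$ and $\beta < 1/2$, then for all $t \geq 0$,
\[
\E[\normsq{x_t - x^\ast}] \leq 4\bigl(1 - (1-2\beta)\mu\bigr)^{t-1}\normsq{x_0 - x^\ast}.
\]
\end{theorem}

\section{Proof of Main Result}

We now prove Theorem~\ref{thm:main}. Let $e_t = x_t - x^\ast$, and let $P_t = \varphi_t\varphi_t^\top/\normsq{\varphi_t}$ be the orthogonal projection onto the span of $\varphi_t$. The update \eqref{eq:method} becomes
\begin{equation}\label{eq:error}
e_{t+1} = (I - P_t)e_t + \beta e_t - \beta e_{t-1}.
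\end{equation}
Write $r_t = (\E[\normsq{e_t}])^{1/2}$ for the $L^2$ norm of the bounded random vector $e_t$.

Since $e_t$ depends only on $\varphi_1, \dots, \varphi_{t-1}$, it is independent of $P_t$, whose mean is $W$. This gives the usual Kaczmarz estimate
\[
\E[\normsq{(I-P_t)e_t}] = \E[e_t^\top (I - W) e_t] \leq (1-\mu)\,r_t^2.
\]
Applying the triangle inequality in $L^2$ to \eqref{eq:error}, we get
\[
r_{t+1} \leq \sqrt{1-\mu}\;r_t + \beta r_t + \beta r_{t-1}.
\]

Finally, let $\rho = \sqrt{1 - \mu + 4\beta} \in (0,1)$. We claim that $r_t \leq \rho^{t-1}r_0$. This is true for $t = 0, 1$, as $r_1 = r_0$. If it is true for $t-1$ and $t$, then by $\rho < 1$ and the AM--GM inequality,
\begin{align*}
r_{t+1} &\leq \left(\rho\sqrt{1-\mu} + 2\beta\right)\rho^{t-2}r_0 \\
&\leq \left(\frac{\rho^2 + 1 - \mu}{2} + 2\beta\right)\rho^{t-2}r_0 = \rho^{t}r_0.
\end{align*}
Squaring the claim gives the theorem. \qed

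\section{Proof for Larger Momentum}

To prove Theorem~\ref{thm:half}, we keep the notation above and set $z_t = e_t - \beta e_{t-1}$ for $t \geq 1$. Up to scaling, this is the familiar auxiliary sequence of heavy ball analysis; see \cite{gfj, lzw}. Let $p = 1 - (1-2\beta)\mu$, so that $2\beta \leq p < 1$, and write $Q(v) = \E[v^\top W v]$ for a random vector $v$.

Rearranging \eqref{eq:error} gives
\[
z_{t+1} = (I - P_t)z_t - \beta P_t e_{t-1}.
\]
The two terms on the right are orthogonal, and $P_t$ is independent of $(z_t, e_{t-1})$. Hence
\begin{equation}\label{eq:pyth}
\E[\normsq{z_{t+1}}] = \E[\normsq{z_t}] - Q(z_t) + \beta^2 Q(e_{t-1}).
\end{equation}
Next, we apply $Q(u+v) \leq 2Q(u) + 2Q(v)$ to $e_t = z_t + \beta e_{t-1}$. Since $2\beta^2 \leq \beta$,
\begin{equation}\label{eq:split}
Q(e_t) \leq 2Q(z_t) + \beta Q(e_{t-1}).
\end{equation}
Let $V_t = \E[\normsq{z_t}] + \beta Q(e_{t-1})$. Adding $\beta$ times \eqref{eq:split} to \eqref{eq:pyth}, and then using $W \succeq \mu I$ and $2\beta \leq p$, we find
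\begin{align*}
V_{t+1} &\leq \E[\normsq{z_t}] - (1-2\beta)Q(z_t) + 2\beta^2 Q(e_{t-1}) \\
&\leq pV_t.
\end{align*}
As $V_1 \leq \bigl((1-\beta)^2 + \beta\bigr)r_0^2 \leq r_0^2$, it follows that $\E[\normsq{z_t}] \leq p^{t-1}r_0^2$.

Inequality \eqref{eq:split} also holds with $I$ in place of $W$, for the same reason. Since $\beta \leq p/2$, for $t \geq 1$ it gives
\[
r_t^2 \leq 2p^{t-1}r_0^2 + \frac{p}{2}\,r_{t-1}^2.
\]
Induction from $t = 0$ now yields $r_t^2 \leq 4p^{t-1}r_0^2$. \qed

\section{Conclusion and Future Directions}

We have shown that the convergence theorem of \cite{jyn} follows, with a better rate, from the triangle inequality and the contraction of one Kaczmarz step. One further use of orthogonality gives linear convergence for all $\beta < 1/2$ whenever $W$ is nonsingular.

Like the bound in \cite{jyn}, both of our bounds are best as $\beta \to 0$. They therefore do not explain the speedup observed there on coherent measurements. It would be interesting to find an equally short argument that captures this speedup and indicates how to choose $\beta$ for a given distribution.

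\end{document}
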